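# ON THE EXACT EFFICIENCY OF SELFISH DIFFUSION LEARNERS AMONG ANY NUMBER OF BYZANTINE NODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We introduce a diffusion strategy in which each learner picks its combination weights only to reduce its own risk. Any number of nodes may be Byzantine. For smooth, strongly convex risks, we prove that each member of a strongly connected set of $N$ honest learners accumulates an excess-risk of at most $(1+o(1))\,\mathsf{Tr}(H^{-1}R_v)\ln T/(2N)$ over $T$ iterations, where $H$ is the Hessian and $R_v$ the gradient-noise covariance at the optimizer. This is the Cramér–Rao constant of a central processor that knows who these learners are and holds all their data. The result is valid in every dimension. Each node broadcasts one vector per iteration and needs no knowledge of the graph or of the faults. A variant attains the optimal constant at every honest node of every directed graph. Summing over time is essential: a single fault can deny every algorithm an $N$-fold gain at infinitely many individual iterations.

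***Index Terms*—** diffusion adaptation, combination weights, Byzantine faults, excess-risk, Cramér–Rao bound.

## 1. INTRODUCTION

Consider learners placed at the nodes of a finite directed graph. At time $i$, learner $k$ forms an estimate $w_{k,i}\in\mathbb{R}^M$ and then observes a sample $x_{k,i}$ from a distribution $\mathcal{X}$ common to the learners. For a loss $Q$, let $w^o$ minimize $J(w)\triangleq\mathbb{E}\,Q(w,x)$, and set

$$\mathrm{ER}_k(i)\triangleq\mathbb{E}\{J(w_{k,i})-J(w^o)\}\qquad\text{[excess-risk]}\tag{1}$$

We write $H\triangleq\nabla^2J(w^o)$ and denote the covariance of $\nabla Q(w^o,x)$ by $R_v$.

Towfic, Chen and Sayed [1] asked whether local exchanges over an ad-hoc network can give every node the performance of a central processor. Their learners take gradient steps of size $\mu/i$ and mix the results through a fixed left-stochastic matrix with Perron vector $r$. They obtained the approximation

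$$\mathrm{ER}_k(i)\approx\frac{\mu\,\mathsf{Tr}(R_v)}{4i}\,\|r\|^2\qquad\text{[fixed weights]}\tag{2}$$

which gives an $N$-fold gain over $N$ nodes when the matrix is doubly stochastic.

This gain requires coordinated weights, and it requires trust. One node that keeps sending the same wrong vector stops the network from converging to $w^o$. However, a learner can use its own next sample to judge what its neighbors have sent, because they all face the same risk. The question addressed here is whether such private judgments can replace both coordination and trust without any loss of efficiency.

We let an arbitrary set of nodes be Byzantine, and we use the cumulative criterion of online prediction:

$$\gamma_k\triangleq\limsup_{T\to\infty}\frac{1}{\ln T}\sum_{i=1}^T\mathrm{ER}_k(i)\qquad\text{[regret constant]}\tag{3}$$

Thus $\gamma_k$ is the logarithmic time-average of $i\cdot\mathrm{ER}_k(i)$, and it equals $\gamma$ whenever $\mathrm{ER}_k(i)\sim\gamma/i$. An efficient learner working alone has the constant

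$$\gamma^o\triangleq\tfrac12\mathsf{Tr}(H^{-1}R_v)\qquad\text{[no cooperation]}\tag{4}$$

Let $\mathcal{S}_k$ consist of $k$ and all honest nodes that can reach $k$ along a path of honest nodes, and let $N_k=|\mathcal{S}_k|$. We show that the best constant that can be guaranteed to an honest node is exactly

$$\boxed{\gamma_k=\gamma^o/N_k}\tag{5}$$

By this measure, Byzantine nodes can do no more harm than if they were removed from the network. If $\mathcal{S}_k$ is strongly connected, as it always is with bidirectional links, then selfish learners with constant memory attain (5). They also satisfy a finite-time bound (Theorem 1) that involves neither a spectral gap nor the number of faults.

Without faults, asymptotically efficient distributed estimators are known [2]. Robust decentralized methods usually restrict the faults, through redundancy of the graph [3], a spectral bound on the weight of faulty neighbors [4, 5], or an honest majority [6]. The breakdown bounds of [5] concern the averaging of arbitrary vectors, which a node cannot test on its own data. The closest earlier result is that of Li, Abbas and Koutsoukos [7]. They weight neighbors by their loss on local data and tolerate any number of faults. They guarantee convergence and a regret no worse than without cooperation, but not the rate of the pooled network. Trusted samples are used against a dishonest majority in the centralized setting of [8]. Online learning is used to decide whom to follow in [9], for bandits, and in [10], for a single target client. We know of no earlier result that gives (5) under arbitrary Byzantine faults.

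Two ingredients are borrowed. Our weight rule is the Squint rule of Koolen and van Erven [11], modified so that second moments suffice. The principle that agents who cannot improve on one another must agree, and may thereby pool their information, appears for Bayesian agents with Gaussian signals in [12, 13], and for learners with different features in [14, 15]. What we add is that this principle survives arbitrary interference at the precision that (5) requires. The total disagreement between honest learners stays *bounded*, whereas the centralized excess-risk accumulates like $\ln T$.

## 2. DISTRIBUTED FORMULATION AND ALGORITHM

Let $\mathcal{N}_k$ contain $k$ and the nodes from which $k$ receives messages. A node only needs to tell its incoming links apart. Let $\mathcal{F}_{i-1}$ contain all samples up to time $i-1$ and all messages to be used at iteration $i$. The honest samples at time $i$ are independent of $\mathcal{F}_{i-1}$ and of one another.

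There is no other restriction on the Byzantine nodes. They may collude, know $w^o$ and the entire past of every honest node, and send different vectors on different links. They cannot see samples that have not yet been drawn.

**Assumption 1.** *The risk $J$ is twice continuously differentiable, with $\lambda_{\min}I\le\nabla^2J(w)\le\lambda_{\max}I$ and $\mathbb{E}\nabla Q(w,x)=\nabla J(w)$ for all $w$, where $\lambda_{\min}>0$.* ■

**Assumption 2.** *The learners know $\lambda_{\min}$, a compact convex set $\mathcal{W}$ containing $w^o$, and a number $s>0$ such that*

$$\mathbb{E}\{\nabla Q(w,x)\nabla Q(w,x)^{\mathsf T}\}\le s^2I\quad\text{for all }w\in\mathcal{W}.\tag{6}$$

■

Put $\kappa\triangleq\lambda_{\max}/\lambda_{\min}$, $c\triangleq s^2/\lambda_{\min}$ and $\eta_0\triangleq1/(4c)$. Let $\Pi$ be the projection onto $\mathcal{W}$. Jensen's inequality and strong convexity give, for $w\in\mathcal{W}$,

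$$\|\nabla J(w)\|\le s,\qquad\|w-w^o\|\le s/\lambda_{\min},\qquad J(w)-J(w^o)\le c/2.\tag{7}$$

Each honest node keeps an *anchor* $z_{k,i}$, which is a non-cooperative estimate that no message ever alters. We use averaged stochastic gradient descent, with any $\mu>0$ and a deterministic starting point:

$$\psi_{k,i}=\psi_{k,i-1}-\frac{\mu}{i^{2/3}}\nabla Q(\psi_{k,i-1},x_{k,i}),\qquad z_{k,i}=\Pi\Big(\frac1i\sum_{j=0}^{i-1}\psi_{k,j}\Big)\qquad\text{[adaptation]}\tag{8}$$

---

**Algorithm 1 (Selfish Diffusion)**

Node $k$ starts from any $w_{k,0}\in\mathcal{W}$. It keeps two scalars $P_{\ell k}$ and $V_{\ell k}$, initially zero, for each $\ell\in\mathcal{N}_k\cup\{0\}$.

At iteration $i\ge1$ its *candidates* are $u_{0k,i}=z_{k,i}$, $u_{kk,i}=w_{k,i-1}$, and the projections $u_{\ell k,i}$ onto $\mathcal{W}$ of the vectors received from its other neighbors. A missing message is replaced by any point of $\mathcal{W}$. For honest $\ell$, this gives $u_{\ell k,i}=w_{\ell,i-1}$. The node computes

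$$a_{\ell k}(i)\propto\int_0^{\eta_0}\eta\,e^{\eta P_{\ell k}-\eta^2V_{\ell k}}\,d\eta,\qquad\sum_\ell a_{\ell k}(i)=1\qquad\text{[weighting]}\tag{9}$$

$$w_{k,i}=\sum_\ell a_{\ell k}(i)\,u_{\ell k,i}\qquad\text{[aggregation]}\tag{10}$$

and broadcasts $w_{k,i}$. It then observes $x_{k,i}$ and advances (8). With $\Delta_\ell=w_{k,i}-u_{\ell k,i}$ and $p_\ell=\nabla Q(w_{k,i},x_{k,i})^{\mathsf T}\Delta_\ell$, it sets

$$P_{\ell k}\leftarrow P_{\ell k}+p_\ell,\qquad V_{\ell k}\leftarrow V_{\ell k}+\tfrac12p_\ell^2+s^2\|\Delta_\ell\|^2\qquad\text{[scoring]}\tag{11}$$

---

The integral in (9) reduces to the error function. An iteration therefore costs two gradients on the same sample and $O(M|\mathcal{N}_k|)$ further operations.

Section 3 and Theorem 1 do not use the form (8). They hold for any $\mathcal{F}_{i-1}$-measurable anchors $z_{k,i}\in\mathcal{W}$. The next assumption serves only to evaluate (8).

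**Assumption 3.** *The point $w^o$ is interior to $\mathcal{W}$, and $\nabla^2J$ is Lipschitz. The map $w\mapsto\nabla Q(w,x)$ is mean-square continuous at $w^o$, and $\mathbb{E}\|\nabla Q(w,x)\|^4\le C(1+\|w-w^o\|^4)$ for some $C$ and all $w$.* ■

For example, take the logistic loss $\frac\rho2\|w\|^2+\ln(1+e^{-yh^{\mathsf T}w})$ simulated in [1], with $\mathbb{E}\|h\|^4<\infty$ and $\mathbb{E}\,hh^{\mathsf T}\le\sigma^2I$. Then $\|w^o\|\le\sigma/\rho$. All three assumptions hold with $\lambda_{\min}=\rho$, $s=3\sigma$, and $\mathcal{W}$ the ball of radius $2\sigma/\rho$. In particular, $c$ does not grow with $M$.

## 3. MEAN-SQUARE AGREEMENT

Let Assumptions 1–2 hold and fix a horizon $T$. For random sequences $u=(u_i)$ and $w=(w_i)$, define

$$\langle u,w\rangle_T\triangleq\sum_{i=1}^T\mathbb{E}\,u_i^{\mathsf T}w_i,\qquad\|u\|_T^2\triangleq\langle u,u\rangle_T,\qquad\mathcal{E}(u)\triangleq\sum_{i=1}^T\mathbb{E}\{J(u_i)-J(w^o)\}.$$

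We write $w_k$ for the sequence $(w_{k,i})$, so that $\mathcal{E}(w_k)=\sum_{i\le T}\mathrm{ER}_k(i)$. Let $K\ge2$ be an upper bound on $|\mathcal{N}_k|+1$ over the honest nodes under consideration, and put

$$b\triangleq9c\ln K.\tag{12}$$

**Lemma 1.** *For an honest node $k$, any of its candidate sequences $u$, and any $\tau\in(0,1]$,*

$$\langle\nabla J(w_k),w_k-u\rangle_T\le\frac{\tau\lambda_{\min}}{4}\|w_k-u\|_T^2+\frac{8c}{\tau}\ln\frac K\tau.\tag{13}$$

*Proof.* For all real $t$ we have $e^{t-t^2/2}\le1+t+t^2/2$. Indeed, $\ln(1+t+t^2/2)-t+t^2/2$ vanishes at zero, and its derivative $t(1+t/2+t^2/2)/(1+t+t^2/2)$ has the sign of $t$.

Fix $i$, $\ell$ and $\eta\in[0,\eta_0]$. The quantities $m=\eta\nabla J(w_{k,i})^{\mathsf T}\Delta_\ell$ and $v=\eta^2s^2\|\Delta_\ell\|^2$ are $\mathcal{F}_{i-1}$-measurable, and (7) gives $|m|\le\sqrt v\le1/2$. Using (6),

$$\mathbb{E}\{e^{\eta p_\ell-\eta^2p_\ell^2/2-v}\mid\mathcal{F}_{i-1}\}\le(1+m+v/2)e^{-v}\le(1+m)(1+v)e^{-v}\le1+m.\tag{14}$$

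With the scores taken after iteration $i$, let

$$\Phi_i\triangleq\frac{1}{K\eta_0}\sum_\ell\int_0^{\eta_0}e^{\eta P_{\ell k}-\eta^2V_{\ell k}}\,d\eta.$$

By (14) and (9), the difference $\mathbb{E}\{\Phi_i\mid\mathcal{F}_{i-1}\}-\Phi_{i-1}$ is at most a multiple of $\nabla J(w_{k,i})^{\mathsf T}\sum_\ell a_{\ell k}(i)\Delta_\ell$. This is zero by (10). Hence $\mathbb{E}\Phi_T\le\Phi_0\le1$.

Let $P$ and $V$ be the final scores of $u$. Keep only its term in $\Phi_T$, and only the range $[0,\eta]$ with $\eta=\tau\eta_0$. Jensen's inequality gives

$$1\ge\frac\tau K\exp\Big(\frac\eta2\,\mathbb{E}P-\frac{\eta^2}{3}\,\mathbb{E}V\Big).$$

Here $\mathbb{E}P$ is the left side of (13), and $\mathbb{E}V\le\frac32s^2\|w_k-u\|_T^2$ by (6). Taking logarithms yields (13). ■

We measure disagreement by

$$\delta(u,w)\triangleq\max\Big\{\sqrt{\lambda_{\min}/2}\,\|u-w\|_T,\ \ \|\nabla J(u)-\nabla J(w)\|_T\big/\sqrt{2\lambda_{\max}}\Big\}.$$

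This function is symmetric and obeys the triangle inequality. Under Assumption 1, the quantity $J(u)-J(w)-\nabla J(w)^{\mathsf T}(u-w)$ is at least $\frac{\lambda_{\min}}2\|u-w\|^2$ and at least $\|\nabla J(u)-\nabla J(w)\|^2/(2\lambda_{\max})$ [16, Sec. 2.1]. Therefore

$$\delta(u,w)^2\le\mathcal{E}(u)-\mathcal{E}(w)+\langle\nabla J(w),w-u\rangle_T.\tag{15}$$

Combining (15) with (13) at $\tau=1$, we find that every candidate $u$ of an honest node $k$ satisfies

$$\mathcal{E}(w_k)-\mathcal{E}(u)+\tfrac12\delta(w_k,u)^2\le8c\ln K.\tag{16}$$

The choice $u=z_k$ shows that, over any horizon, cooperation costs an honest node at most $b$ in total compared with working alone.

**Lemma 2.** *Let $u$ be a candidate of an honest node $k$ with $\mathcal{E}(u)\le Z$, and let $\Theta=1+Z/b$. Then*

$$\mathcal{E}(w_k)+\tfrac12\delta(w_k,u)^2\le b\Theta,\qquad\langle\nabla J(w_k),w_k-u\rangle_T\le2b\sqrt{\Theta(1+\ln\Theta)}.\tag{17}$$

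*Proof.* The first bound follows from (16). It implies $\frac{\lambda_{\min}}4\|w_k-u\|_T^2\le b\Theta$. Now use (13) with $\tau=\sqrt{(1+\ln\Theta)/\Theta}\le1$. Since $\ln(1/\tau)\le\frac12\ln\Theta\le\ln K\cdot\ln\Theta$, the right side of (13) is at most $\tau b\Theta+b(1+\ln\Theta)/\tau$. ■

Inequality (16) says that a node can differ substantially from an honest neighbor only by outperforming it. This cannot happen all the way around a cycle.

**Lemma 3 (Bounded Disagreement).** *If $k$ and $\ell$ lie on a closed directed walk of honest nodes of length at most $d$, then, for every $T$,*

$$\delta(w_k,w_\ell)\le d\sqrt{2b}.\tag{18}$$

*Proof.* Let $w_m^-$ be the delayed sequence $(w_{m,i-1})$. By (7), $\mathcal{E}(w_m^-)\le\mathcal{E}(w_m)+c/2$. For honest nodes $m'$ and $m\in\mathcal{N}_{m'}$, inequality (16) then gives

$$\mathcal{E}(w_{m'})-\mathcal{E}(w_m)+\tfrac12\delta(w_{m'},w_m^-)^2\le b.\tag{19}$$

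Taking $m'=m$ shows that $\delta(w_m,w_m^-)\le\sqrt{2b}$.

Next, add (19) over the edges $m\to m'$ of the walk. The terms in $\mathcal{E}$ cancel, leaving $\sum\delta(w_{m'},w_m^-)^2\le2bd$. The Cauchy–Schwarz and triangle inequalities give $\sum\delta(w_{m'},w_m)\le2d\sqrt{2b}$. Each of the two arcs between $k$ and $\ell$ contributes at least $\delta(w_k,w_\ell)$ to this sum. ■

The argument never identifies the Byzantine nodes, and it does not claim that their weights become small.

## 4. EXCESS-RISK PERFORMANCE

### 4.1. Finite-Time Performance

Anchors are never transmitted. Nevertheless, each node competes with every convex combination of the anchors in its component.

**Theorem 1.** *Let Assumptions 1–2 hold. Let $\mathcal{S}\ni k$ be a set of honest nodes running Algorithm 1 that induces a strongly connected subgraph of diameter $D$. Put $Z=\max_{\ell\in\mathcal{S}}\mathcal{E}(z_\ell)$ and $\Theta=1+Z/b$. Then, for every $T$, every probability vector $r$ on $\mathcal{S}$, and every behavior of the nodes outside $\mathcal{S}$,*

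$$\boxed{\sum_{i=1}^T\mathrm{ER}_k(i)\le\mathcal{E}\Big(\sum_{\ell\in\mathcal{S}}r_\ell z_\ell\Big)+b\sqrt\Theta\,\Big(14D\sqrt\kappa+2\sqrt{1+\ln\Theta}\Big)}\tag{20}$$

*Proof.* Convexity of $J$ gives

$$\mathcal{E}(w_k)-\mathcal{E}\Big(\sum_\ell r_\ell z_\ell\Big)\le\sum_\ell r_\ell\,\langle\nabla J(w_k),w_k-z_\ell\rangle_T.\tag{21}$$

The inner product indexed by $\ell$ equals

$$\langle\nabla J(w_\ell),w_\ell-z_\ell\rangle_T+\langle\nabla J(w_k)-\nabla J(w_\ell),w_\ell-z_\ell\rangle_T+\langle\nabla J(w_k),w_k-w_\ell\rangle_T.$$

By Cauchy–Schwarz and $\nabla J(w^o)=0$, it is at most

$$\langle\nabla J(w_\ell),w_\ell-z_\ell\rangle_T+2\sqrt\kappa\;\delta(w_k,w_\ell)\,\big[\delta(w_\ell,z_\ell)+\delta(w_k,w^o)\big].\tag{22}$$

Lemma 2 at node $\ell$ bounds the first term by $2b\sqrt{\Theta(1+\ln\Theta)}$, and it gives $\delta(w_\ell,z_\ell)\le\sqrt{2b\Theta}$. Inequality (15) and Lemma 2 at node $k$ give $\delta(w_k,w^o)^2\le\mathcal{E}(w_k)\le b\Theta$. Lemma 3 applies with $d=2D$. The second term of (22) is thus at most $(8+4\sqrt2)D\sqrt\kappa\,b\sqrt\Theta$, and $8+4\sqrt2<14$. ■

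Up to a logarithm, the remainder in (20) grows like the square root of the non-cooperative regret $Z$. It is small compared with $Z/|\mathcal{S}|$ once $\Theta\gg|\mathcal{S}|^2(\kappa D^2+1+\ln\Theta)$. For the anchors (8) we will see that $Z\sim\gamma^o\ln T$. The limit is therefore approached slowly when $\gamma^o/b$ is small, and faster in high dimension, where $\gamma^o/b$ can be proportional to $M$.

### 4.2. Distributed Performance Gain

The next lemma is the averaging result of Polyak and Juditsky [17], in a mean-square form close to that of [18].

**Lemma 4.** *Under Assumptions 1–3, the anchors (8) satisfy $\mathbb{E}\|z_{\ell,i+1}-z_{\ell,i}\|^2=O(i^{-2})$. For every probability vector $r$ on the honest nodes,*

$$\lim_{i\to\infty}i\cdot\mathbb{E}\Big\{J\Big(\sum_\ell r_\ell z_{\ell,i}\Big)-J(w^o)\Big\}=\gamma^o\|r\|^2.\tag{23}$$

*Proof.* See Appendix A. ■

**Theorem 2 (Exact Efficiency).** *Let Assumptions 1–3 hold, and let the honest nodes run Algorithm 1. If $k$ belongs to a strongly connected set $\mathcal{S}$ of honest nodes, then*

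$$\sum_{i=1}^T\mathrm{ER}_k(i)\le\frac{\mathsf{Tr}(H^{-1}R_v)}{2|\mathcal{S}|}\ln T+o(\ln T),\tag{24}$$

*uniformly over the behavior of all other nodes. In particular, $\gamma_k\le\gamma^o/N_k$ at every honest node if the links are bidirectional, or if the honest nodes induce a strongly connected graph.*

*Proof.* Lemma 4 gives $Z=O(\ln T)$, so the remainder in (20) is $O(\sqrt{\ln T\cdot\ln\ln T})$. Take $r$ uniform on $\mathcal{S}$ and sum (23) over $i$ with weights $1/i$. The right side of (20) does not depend on any message. ■

The factor $\|r\|^2$ of (2) reappears in (23), but now the network minimizes over $r$ by itself. Three further consequences follow from the same proofs.

First, Theorem 1 uses only that the nodes of $\mathcal{S}$ share the risk $J$ and satisfy (6). Suppose their gradient noises $v_\ell=\nabla Q(w^o,x_{\ell,i})$ are unequal or correlated, with the samples jointly i.i.d. over time and Assumption 3 valid at each node. Expansion (27) below then gives

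$$\gamma_k\le\min_r\ \tfrac12\sum_{\ell,m\in\mathcal{S}}r_\ell r_m\,\mathbb{E}\,v_\ell^{\mathsf T}H^{-1}v_m,$$

although no node knows these covariances.

Second, nodes that sample from another distribution can be counted as Byzantine. In a multi-task network, every strongly connected group with a common task therefore attains its own centralized constant. No separation between the tasks is required.

Third, the average in (3) can be localized. If all scores are reset at the times $\Gamma^j$ for an integer $\Gamma\ge2$, then Theorem 1 applies between resets, with $Z\to\gamma^o\ln\Gamma$. The logarithmic average of $i\cdot\mathrm{ER}_k(i)$ over *each* late window is then at most $\gamma^o/|\mathcal{S}|+\epsilon$, where $\epsilon\to0$ as $\Gamma\to\infty$.

### 4.3. General Selfish Learners

The particular rule (9) is not essential. It is enough that no node would gain by mixing a fixed proportion of one of its candidates into its estimate.

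**Proposition 1.** *Let Assumptions 1–3 hold. Let the nodes of a strongly connected set $\mathcal{S}$ keep the anchors (8) and produce estimates in $\mathcal{W}$ by any method. Suppose that*

$$\mathcal{E}(w_k)\le\mathcal{E}\big((1-\beta)w_k+\beta u\big)+o(\ln T)\tag{25}$$

*for each $k\in\mathcal{S}$, each fixed $\beta\in(0,\frac12]$, and each $u\in\{z_k\}\cup\{w_\ell^-:\ell\in\mathcal{N}_k\cap\mathcal{S}\}$. Then $\gamma_k\le\gamma^o/|\mathcal{S}|$ for all $k\in\mathcal{S}$.*

*Proof.* Take $\beta=\frac12$. Strong convexity and the bound $\delta(u,w)^2\le\frac{\lambda_{\max}}2\|u-w\|_T^2$ give

$$\mathcal{E}(w_k)-\mathcal{E}(u)+\delta(w_k,u)^2/(2\kappa)\le o(\ln T).$$

The proof of Lemma 3 now yields $\delta(w_k,w_\ell)=o(\sqrt{\ln T})$. The choice $u=z_k$, together with (15), shows that $\delta(w_k,z_k)$ and $\delta(w_k,w^o)$ are $O(\sqrt{\ln T})$ at every node. So the second term of (22) is $o(\ln T)$.

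By (25) and the upper bound on the Hessian, the first term of (22) is at most $\frac12\beta\lambda_{\max}\|w_\ell-z_\ell\|_T^2+o(\ln T)$. Substitute these bounds into (21) with uniform $r$ and divide by $\ln T$. Let $T\to\infty$ and then $\beta\to0$. ■

By contrast, greedy agents that remember only the latest estimates can agree on an inefficient value even without faults [19]. The anchor prevents this.

### 4.4. Arbitrary Directed Graphs

If $\mathcal{S}_k$ is not strongly connected, Lemma 3 is unavailable. The constant (5) can still be reached if the honest nodes are willing to relay.

---

**Algorithm 2 (Random Relays)**

For each $m\ge1$, node $k$ draws a pointer uniformly from $\mathcal{N}_k$. The draws are independent and are never revised. The node keeps a vector in $\mathcal{W}$ called *stream $m$*, initialized arbitrarily. If the pointer is $k$, the stream is the current anchor of $k$. Otherwise it is the projection of the last value of stream $m$ received from the neighbor pointed to.

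Stream $m$ is broadcast at the iterations $i\equiv2^{m-1}\pmod{2^m}$, and it is a candidate from iteration $2^{m-1}$ on. Node $k$ applies (9)–(11) to these candidates, multiplying the integral in (9) for stream $m$ by $2^{-m}$.

---

**Theorem 3.** *Let Assumptions 1–3 hold on any finite directed graph. For almost every draw of the pointers, Algorithm 2 gives $\gamma_k\le\gamma^o/N_k$ at every honest node. This holds for every set of Byzantine nodes and every behavior of theirs, even if they know the pointers.*

*Proof.* See Appendix B. ■

Algorithm 2 also broadcasts one vector per iteration. However, it stores $O(\ln i)$ vectors, and its remainder can be exponential in the lengths of the paths. Algorithm 1 is preferable whenever Theorem 2 applies.

## 5. PERFORMANCE LIMITS

We first show that (5) cannot be improved. Given positive-definite $H$ and $R_v$, consider the model

$$Q(w,x)=\tfrac12(w-x)^{\mathsf T}H(w-x),\qquad x\ \text{Gaussian with mean }w^o\text{ and covariance }H^{-1}R_vH^{-1}.\tag{26}$$

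It has Hessian $H$ and gradient-noise covariance $R_v$. It satisfies Assumptions 1–3, with a single value of $s$, for all $w^o$ interior to $\mathcal{W}$. The error terms in Appendix A then depend on $w^o$ only through its distances to the starting points and to the boundary of $\mathcal{W}$. Theorems 2 and 3 therefore hold uniformly for $w^o$ in compact subsets of the interior.

**Theorem 4 (Lower Bound).** *In model (26), let the Byzantine nodes be silent. For every algorithm, even one that knows the graph and the faults and has unlimited communication, and for every nonempty open set $U\subset\mathcal{W}$,*

$$\liminf_{T\to\infty}\ \sup_{w^o\in U}\ \frac1{\ln T}\sum_{i=1}^T\mathrm{ER}_k(i)\ge\frac{\gamma^o}{N_k}.$$

*Proof.* Choose linear coordinates in which $H=I$ and the coordinates of $x$ are independent. Their variances $\sigma_m^2$ add up to $2\gamma^o$. Put a product prior on a box inside $U$, with smooth marginal densities that vanish at the endpoints and have Fisher information at most $I_0<\infty$.

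The van Trees inequality [20] states that any estimate of coordinate $m$ from $n$ samples has Bayes mean-square-error at least $(n/\sigma_m^2+I_0)^{-1}$. Only samples from $\mathcal{S}_k$ can influence $w_{k,i}$, so $n\le N_ki$. Summing over $m$ and $i$ and halving gives the claim. ■

**Table 1.** Regret constant guaranteed to an honest node $k$.

| | Non-cooperative (8) | Centralized on $\mathcal{S}_k$, faults known | Alg. 1, $\mathcal{S}_k$ strongly connected | Alg. 2, any graph |
|---|---|---|---|---|
| $\gamma_k$ | $\gamma^o$ | $\gamma^o/N_k$ | $\gamma^o/N_k$ | $\gamma^o/N_k$ |

We next show that (3) cannot be replaced by a bound at every iteration, such as (2). For a fixed sample size, faulty machines are known to cause an error that does not vanish as machines are added with the faulty fraction held fixed [21]. The following statement holds for one fixed distribution and one fixed attack over an infinite horizon, so it also covers algorithms that learn whom to exclude.

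**Theorem 5.** *Take (26) with $M=1$ and $H=R_v=1$. Let $k$ be the middle node of a bidirectional path with $2n+1$ nodes. For every algorithm, there are a value $w^o\in[0,1]$, a single Byzantine neighbor of $k$, and a behavior of that neighbor such that*

$$\limsup_{i\to\infty}\ i\cdot\mathrm{ER}_k(i)\ge1/400.$$

*Proof.* See Appendix C. ■

This bound does not decrease with $n$. On the same network, Algorithm 1 keeps the logarithmic average of $i\cdot\mathrm{ER}_k(i)$ at or below $1/(2n+2)$ under every attack by that neighbor.

## 6. CONCLUSION

Online learners that share a risk need neither designed weights nor trust to obtain the full gain of cooperation. It suffices that each keeps a private estimate and scores its neighbors on fresh samples. Every strongly connected honest group then matches the Cramér–Rao regret constant of its pooled data, and relaying extends this to all directed graphs. Byzantine nodes can spoil individual iterations, but their effect on the leading term of the cumulative excess-risk is no worse than their silence.

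## A. PROOF OF LEMMA 4

We drop the node index and write $\mu_i=\mu i^{-2/3}$, $e_i=\psi_i-w^o$ and $g_i=\nabla Q(\psi_{i-1},x_i)$. The constant $C$ may change from line to line.

*Fourth moments.* Expanding $e_i=e_{i-1}-\mu_ig_i$ and using Cauchy–Schwarz,

$$\|e_i\|^4\le\|e_{i-1}\|^4-4\mu_i\|e_{i-1}\|^2e_{i-1}^{\mathsf T}g_i+8\mu_i^2\|e_{i-1}\|^2\|g_i\|^2+3\mu_i^4\|g_i\|^4.$$

Strong convexity gives $\mathbb{E}\{e_{i-1}^{\mathsf T}g_i\mid\mathcal{F}_{i-1}\}\ge\lambda_{\min}\|e_{i-1}\|^2$. We also use Assumption 3 and the inequality $C\mu_i^2\|e\|^2\le\lambda_{\min}\mu_i\|e\|^4+C'\mu_i^3$. All fourth moments are then finite and, for large $i$,

$$\mathbb{E}\|e_i\|^4\le(1-2\lambda_{\min}\mu_i)\,\mathbb{E}\|e_{i-1}\|^4+C\mu_i^3.$$

Since $\mu_{i-1}^2\le(1+\lambda_{\min}\mu_i)\mu_i^2$ for large $i$, induction yields $\mathbb{E}\|e_i\|^4=O(\mu_i^2)$.

*Linearization.* Let $v_i=\nabla Q(w^o,x_i)$, $\zeta_i=g_i-\nabla J(\psi_{i-1})-v_i$ and $q_i=\nabla J(\psi_{i-1})-He_{i-1}$. The recursion gives

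$$H\sum_{i=1}^ne_{i-1}=-\sum_{i=1}^nv_i+\sum_{i=1}^n\frac{e_{i-1}-e_i}{\mu_i}-\sum_{i=1}^nq_i-\sum_{i=1}^n\zeta_i.$$

We bound the last three sums in $L^2$.

- The first equals $e_0/\mu_1-e_n/\mu_n+\sum_{i=1}^{n-1}(\mu_{i+1}^{-1}-\mu_i^{-1})e_i$, which is $O(n^{1/3})$.
- The Lipschitz Hessian gives $\|q_i\|\le C\|e_{i-1}\|^2$, so the second is $O(\sum_{i\le n}\mu_i)=O(n^{1/3})$.
- The $\zeta_i$ are martingale differences. For each $\epsilon>0$, Assumption 3 gives $\mathbb{E}\|\zeta_i\|^2\le\epsilon+C_\epsilon\mathbb{E}\|e_{i-1}\|^2$. Hence the third is $o(n^{1/2})$.

The average $\bar e_n=n^{-1}\sum_{j=0}^{n-1}e_j$ has $L^4$ norm $O(n^{-1/3})$, and so does $z_n-w^o$. If $\mathcal{W}$ contains the ball of radius $\epsilon_0$ around $w^o$, the projection in (8) moves its argument by at most $\|\bar e_n\|^2/\epsilon_0$. This is $O(n^{-2/3})$ in $L^2$. Therefore, in $L^2$,

$$z_n-w^o=-\frac1nH^{-1}\sum_{i=1}^nv_i+o(n^{-1/2}).\tag{27}$$

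*Excess-risk.* Put $\xi_n=\sum_\ell r_\ell z_{\ell,n}-w^o$. Then $J(w^o+\xi_n)-J(w^o)=\frac12\xi_n^{\mathsf T}H\xi_n+O(\|\xi_n\|^3)$, and

$$\mathbb{E}\|\xi_n\|^3\le\big(\mathbb{E}\|\xi_n\|^2\,\mathbb{E}\|\xi_n\|^4\big)^{1/2}=O(n^{-7/6}).$$

Expansion (27) and independence across nodes give (23). Finally, $\|z_{n+1}-z_n\|\le\|e_n-\bar e_n\|/(n+1)$, which proves the bound on the increments. ■

## B. PROOF OF THEOREM 3

With probability one, for every simple directed path there is an index $m$ at which the first node points to itself and every other node points to its predecessor. Fix such pointers and an honest node $k$. For each $\ell\in\mathcal{S}_k$, choose an index $m(\ell)$ of this kind for an honest path from $\ell$ to $k$.

Let $u^m$ be stream $m$ at node $k$, with the convention $u_i^m=w_{k,i}$ before it becomes a candidate. Its scores stay at zero until then. Replace the factor $1/K$ in $\Phi_i$ by $2^{-m}$ for stream $m$. The proofs of Lemmas 1 and 2 then apply to $u^m$ with $K=2^m$.

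For $m=m(\ell)$ and all large $i$, we have $u_i^m=z_{\ell,j}$ for a deterministic $j$ with $0\le i-j\le N_k2^m$. The increment bound of Lemma 4 and the boundedness of $\mathcal{W}$ give

$$\|u^{m(\ell)}-z_\ell\|_T=O(1).\tag{28}$$

For any sequences $u$ and $z$, Assumption 1 implies

$$\mathcal{E}(u)\le\mathcal{E}(z)+\sqrt{2\lambda_{\max}\mathcal{E}(z)}\,\|u-z\|_T+\tfrac12\lambda_{\max}\|u-z\|_T^2.\tag{29}$$

By (28), (29) and Lemma 4, $\mathcal{E}(u^{m(\ell)})=O(\ln T)$. For the same reasons, the average $\bar u=N_k^{-1}\sum_\ell u^{m(\ell)}$ satisfies $\mathcal{E}(\bar u)\le(\gamma^o/N_k)\ln T+o(\ln T)$. Convexity and Lemma 2 now give

$$\mathcal{E}(w_k)-\mathcal{E}(\bar u)\le\frac1{N_k}\sum_{\ell\in\mathcal{S}_k}\langle\nabla J(w_k),w_k-u^{m(\ell)}\rangle_T\le O\big(\sqrt{\ln T\cdot\ln\ln T}\big),$$

which completes the proof. ■

## C. PROOF OF THEOREM 5

*The attack.* Put $t_j=(2n)^j$ and $\epsilon_j=1/(2\sqrt{t_j})$. For $j\ge1$, call the time interval $(t_{j-1},t_j]$ slot $j$. Divide the slots into consecutive blocks, with $L_m\ge400^2\,4^me^n$ slots in block $m\ge1$. Independently draw $w^o$ uniformly from $[0,1]$, the faulty side uniformly from {left, right}, and one slot $j_m$ uniformly from each block $m$.

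The neighbor of $k$ on the faulty side ignores the nodes behind it. It simulates the algorithm at all $n$ nodes of its side, on independent Gaussian samples of unit variance. These samples have mean $w^o$ outside the slots $j_m$. In slot $j_m$ their mean is $w^o+\epsilon_{j_m}$ if the faulty side is the right one, and $w^o-\epsilon_{j_m}$ otherwise. In both cases $w_{k,i}$ is the same, possibly randomized, function of $2n+1$ real or simulated sample sequences up to time $i$. Define

$$F_m\triangleq\min\{1,\ t_{j_m}(w_{k,t_{j_m}}-w^o)^2\}.$$

*Earlier attacks are nearly invisible.* Condition on $w^o$, the side, and $j_m$. Consider a block $m'<m$. Relative to the law with no attack, the likelihood ratio of its samples is an average of $L_{m'}$ independent variables, one for each slot. Each has mean one and second moment at most $\exp(nt_j\epsilon_j^2)\le e^n$.

The total variation distance for that block is therefore at most $(e^n/L_{m'})^{1/2}\le2^{-m'}/400$. The blocks are independent, so deleting all attacks before block $m$ changes $\mathbb{E}F_m$ by at most $1/400$.

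*The current attack is ambiguous.* Delete the earlier attacks and fix $j_m=j$. Compare the case ($w^o=\theta$, right side faulty) with the case ($w^o=\theta+\epsilon_j$, left side faulty). During slot $j$, the left samples have mean $\theta$ and the right samples have mean $\theta+\epsilon_j$ in both cases.

The remaining $t_j+2nt_{j-1}=2t_j$ samples up to time $t_j$ have means that differ by $\epsilon_j$. The Kullback–Leibler divergence is thus $1/4$, and by Pinsker's inequality the total variation distance is less than $1/2$.

Any estimate is at distance at least $\epsilon_j/2$ from one of the two values of $w^o$, and for that value $F_m\ge1/16$. The two conditional expectations of $F_m$ therefore add up to at least $1/32$. We integrate over $\theta\in[0,1-\epsilon_j]$, an interval of length at least $1/2$, and use that each side has probability $1/2$. This gives the lower bound $1/128$. Restoring the earlier attacks,

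$$\mathbb{E}F_m\ge\frac1{128}-\frac1{400}>\frac1{200}\qquad\text{for every }m.$$

*Fixing the attack.* Let $f_m\in[0,1]$ be the conditional expectation of $F_m$ given $w^o$, the side, and all the chosen slots. The reverse Fatou lemma gives $\mathbb{E}\limsup_mf_m\ge1/200$. Hence some fixed choice of these variables has $\limsup_mf_m\ge1/200$. For that choice, $\mathrm{ER}_k(i)=\frac12\mathbb{E}(w_{k,i}-w^o)^2$ satisfies $\limsup_i i\cdot\mathrm{ER}_k(i)\ge1/400$. ■
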